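# High-Dimensional Distributionally Robust Cox Regression Can Require Conic Formulations of Nearly Quadratic Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the $O(N^2)$ size of the exponential conic program of Jin, Wise and Paschalidis for *Distributionally Robust Learning (DRL)* in the Cox model is optimal in the worst case, up to a factor of $\log N$. For every sample size $N\ge16$ and every radius in $(0,1]$, we give an explicit dataset with $d=N$ binary covariates on which any formulation of their objective with linear, second-order, exponential, power and semidefinite cones has total cone dimension $\Omega(N^2/\log N)$. The bound tolerates a sufficiently small inverse-polynomial error. For $\ell_p$ transport costs with $p<\infty$ and fixed event indicators, it also holds for the exact worst-case risk and for every relaxation tighter than theirs. Conversely, on any dataset with distinct durations, their objective can be approximated within $\delta\le 1$ by a formulation of size $O(N/\sqrt\delta+d)$. The lower bound concerns formulations of the objective, not the running time of algorithms.

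**Data and Code Availability** The only dataset is defined by formulas in Sec. 2.3. No code is used.

**Institutional Review Board (IRB)** This theoretical work involves no human subjects.

## 1 Introduction

The proportional hazards model (Cox, 1972) is the standard way to relate covariates to censored survival times. Its partial likelihood compares each event with every subject still at risk, so it involves quadratically many pairs. Because the risk sets are nested, all these comparisons fit into a convex program of linear size.

Jin, Wise and Paschalidis (2025) combined this model with *Distributionally Robust Learning (DRL)*. Their DRL-Cox model guards against an adversary who moves covariates and durations within a Wasserstein ball. The resulting conic program has one constraint for each subject and each shorter duration. They identify these $O(N^2)$ constraints as a computational obstacle, and their experiments keep only three per subject. We ask whether nesting can again reduce the size, perhaps through auxiliary variables, richer cones or a tighter relaxation.

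### 1.1 Related Works

Finite convex reformulations are central to Wasserstein DRL (Mohajerin Esfahani and Kuhn, 2018; Gao and Kleywegt, 2023). Their size has motivated oracle-based algorithms (Chen et al., 2026) and approximations by supporting hyperplanes (Hsieh and Gan, 2026). In survival analysis, Hu and Chen (2022) and Kim et al. (2026) study adversaries who reweight subjects without moving them. We know of no earlier lower bound on the size of DRL-Cox formulations.

Counting the constraints of one formulation does not give such a bound. For example, the permutahedron has $2^N-2$ facets but a formulation of size $O(N\log N)$ (Goemans, 2015). Lower bounds usually rest on the factorization theorem of Yannakakis (1991), extended to cones by Gouveia et al. (2013). Fawzi and Parrilo (2013) bound how much of a slack matrix one small semidefinite block can cover, and we follow that general strategy. Their bounds, like the recent ones in arXiv:2612.35578, are exponential and concern other problems. Saunderson (2020) gives conditions under which no finite product of small cones suffices. Here a quadratic formulation exists, and the task is to find the exponent.

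Our proof borrows three further devices. The first is squaring a low-rank factorization to make it semidefinite, as in Lee and Theis (2012). The second is rescaling the factors (Briët et al., 2015), which we do by determinant maximization (Kiefer and Wolfowitz, 1960). The third is the log-determinant potential, with its division into epochs, from linear bandits (Abbasi-Yadkori et al., 2011).

### 1.2 Main Contribution

We make two contributions. First, we prove a lower bound of $\Omega(N^2/\log N)$ on the total cone dimension needed to represent the DRL-Cox objective on a dataset with $d=N$. The formulation need only reproduce the objective as a function of the regression coefficients, up to a small inverse-polynomial error. It may discard all other variables of the original program, and it may depend on the data in any way. For $p<\infty$ and fixed event indicators, the bound also covers the exact worst-case risk, whatever the covariate space.

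Second, we show that a constant error permits linear size. For distinct durations, size $O(mN+d)$ gives error at most $4/m^2$. In contrast, keeping a fixed number of neighboring constraints per subject can leave an error of $1/5-o(1)$, however large that number is. We also find the source of the quadratic cost. Jin et al. add one exponential term to the classical Cox loss, and without it their objective has an exact formulation of size $O(N+d)$.

Sec. 2 defines the model, the size measure and the dataset. Sec. 3 proves the two bounds. Sec. 4 examines two simplifications of the program, and Sec. 5 discusses limitations.

**Notational Conventions:** Bold letters denote vectors and matrices, and a prime denotes transpose. We write $[N]=\{1,\dots,N\}$, $\mathbf 1$ for the all-ones vector, $\mathbf I$ for the identity matrix and $\preceq$ for the semidefinite order. Logarithms are natural unless a base is shown. The exponents $p,q\in[1,\infty]$ satisfy $1/p+1/q=1$.

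## 2 Background Material

### 2.1 DRL-Cox Model

Subject $i\in[N]$ has covariates $\mathbf x_i\in\mathcal X\subseteq\mathbb R^d$, duration $y_i$ and event indicator $\zeta_i\in\{0,1\}$. We assume $y_1>\dots>y_N$. The individual loss of Jin et al. is

$$l(\mathbf x,y,\zeta,\boldsymbol\beta)=\zeta\Big[\log\Big(e^{\boldsymbol\beta'\mathbf x}+\sum_{j:\,y_j\ge y}e^{\boldsymbol\beta'\mathbf x_j}\Big)-\boldsymbol\beta'\mathbf x\Big].\tag{1}$$

For $k\ge i$, let $l_{ik}(\boldsymbol\beta)=l(\mathbf x_i,y_k,1,\boldsymbol\beta)$. This function is convex.

Let $J^\star(\boldsymbol\beta)$ be the supremum of the expected loss over the order-1 Wasserstein ball of radius $\epsilon>0$ around the empirical distribution. The transport cost is the $\ell_p$ distance in $(\mathbf x,y)$. As in the derivation of Jin et al., event indicators are not transported. Minimizing their program over all variables except $\boldsymbol\beta$ gives the *DRL-Cox objective*

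$$J_q(\boldsymbol\beta)=\min_{\alpha\in\mathbb R}\Big\{\epsilon\|(\boldsymbol\beta,\alpha)\|_q+\frac1N\sum_{i=1}^N\zeta_i\max_{k\ge i}\big[l_{ik}(\boldsymbol\beta)-\alpha(y_i-y_k)\big]\Big\}.\tag{2}$$

We also use an adversary who only shortens durations. A *plan* $\pi$ assigns to each uncensored subject $u$ a probability vector $(\pi_{uk})_{k\ge u}$. Its cost is $\frac1N\sum_{u,k}\pi_{uk}(y_u-y_k)$, and its loss is

$$L_\pi(\boldsymbol\beta)=\frac1N\sum_{u,k}\pi_{uk}\,l_{uk}(\boldsymbol\beta).$$

Let $\underline J$ be the maximum of $L_\pi$ over plans of cost at most $\epsilon$. Then

$$\underline J\le J^\star\le J_q.\tag{3}$$

The first inequality holds because these plans define distributions in the ball. The second is the upper bound of Jin et al. To verify it, let $s_i$ be the inner maximum in (2). The loss is a nonincreasing step function of $y$ and is 1-Lipschitz in $\boldsymbol\beta'\mathbf x$. Hence

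$$l(\mathbf x,y,1,\boldsymbol\beta)\le s_i+|\boldsymbol\beta'(\mathbf x-\mathbf x_i)|+|\alpha|\,|y-y_i|,$$

and Hölder's inequality gives the claim.

### 2.2 Conic Formulations

**Definition 1 (Conic Formulation).** A *conic formulation* of $J:\mathbb R^d\to\mathbb R$ is an identity

$$J(\boldsymbol\beta)=\inf_{\mathbf w}\{f_0(\boldsymbol\beta,\mathbf w):\ (\boldsymbol\beta,\mathbf w)\in\mathcal L,\ A_\nu(\boldsymbol\beta,\mathbf w)\in K_\nu\text{ for all }\nu\},$$

where $f_0$ and the finitely many maps $A_\nu$ are affine, and $\mathcal L$ is an affine subspace. Each $K_\nu$ is a second-order cone, a positive semidefinite cone, or any closed convex cone in a space of dimension at most three. The *size* is the sum of the dimensions of the spaces containing the $K_\nu$.

The last class of cones includes linear inequalities, exponential cones and three-dimensional power cones. Auxiliary variables and linear equations are not counted.

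The objective (2) has a formulation of size $O(N^2+d)$. Introduce variables satisfying

$$\sigma_1\ge\boldsymbol\beta'\mathbf x_1,\qquad \sigma_k\ge\log\big(e^{\sigma_{k-1}}+e^{\boldsymbol\beta'\mathbf x_k}\big)\quad(2\le k\le N).\tag{4}$$

Their smallest feasible values are $\log\sum_{j\le k}e^{\boldsymbol\beta'\mathbf x_j}$. Each constraint in (4), and then each pair $(i,k)$ in (2), takes at most two exponential cones and one linear inequality. The norm takes $O(d)$ power cones or linear inequalities.

### 2.3 Choice of Dataset

Fix $N\ge16$ and $\epsilon\in(0,1]$. Put $n=\lfloor N/4\rfloor$ and

$$\mathcal I=\{n+2,n+4,\dots,3n\},\qquad \mathcal T=\{3n+1,\dots,N-1\}.$$

The dataset $\mathcal D_{N,\epsilon}$ has $d=N$, and $\mathbf x_k$ is the $k$th unit vector. The uncensored subjects are those in $[n]\cup\mathcal I$. The durations are quantiles of an exponential distribution:

$$y_k=\tau\log\frac{N+2}{k+1},\qquad\text{where}\qquad \frac\epsilon\tau=\frac1N\sum_{u=1}^n\log\frac{N+1}{u+1}.\tag{5}$$

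Thus moving all of $[n]$ to the shortest duration costs exactly $\epsilon$. We have

$$1/5\le\epsilon/\tau\le1.\tag{6}$$

The lower bound follows from $n\ge N/5$ and $(N+1)/(n+1)>e$. The upper bound follows from $\sum_{u\le N}\log(N/u)\le N$. In particular, $\tau\le5$.

These durations make the adversary indifferent among destinations at $\boldsymbol\beta=\mathbf 0$:

$$l_{uk}(\mathbf 0)-(y_u-y_k)/\tau=\log(u+1)\qquad\text{for all }k\ge u.\tag{7}$$

Hence every plan of cost exactly $\epsilon$ satisfies

$$L_\pi(\mathbf 0)=J_0:=\frac\epsilon\tau+\frac1N\sum_u\zeta_u\log(u+1).$$

Writing $\mathbf g_\pi=\nabla L_\pi(\mathbf 0)$, convexity gives for each such plan

$$\underline J(\boldsymbol\beta)\ge J_0+\mathbf g_\pi'\boldsymbol\beta\qquad\text{for all }\boldsymbol\beta.\tag{8}$$

## 3 Size of a DRL-Cox Formulation

### 3.1 Lower Bound for DRL-Cox

We prove the main theorem in three phases. We first construct plans and directions for which the inequalities (8) are tight, to first order, in a prescribed pattern. We then split the matrix of slacks into one term per cone. Finally, a martingale argument shows that each cone accounts for few of the nonzero slacks.

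**Theorem 2 (Size of DRL-Cox).** Let $N\ge16$, $\epsilon\in(0,1]$, $p\in[1,\infty)$ and $\delta=N^{-19\max\{p,2\}}$. On the dataset $\mathcal D_{N,\epsilon}$, let $J:\mathbb R^N\to\mathbb R$ satisfy

$$\underline J-\delta\le J\le J_q+\delta.$$

Then every conic formulation of $J$ has size at least $10^{-6}N^2/\log N$. In particular, this holds for $J_q$, for $J^\star$ and for every function between them. For $p=\infty$, the same size bound holds whenever $|J-J_1|\le N^{-38}$.

**Proof.** We take $p<\infty$ until the last paragraph, and put $\xi=N^{-16}$.

***Phase 1: plans and directions.*** For $U\subseteq\mathcal I$, $i\in U$ and $t\in\mathcal T$, define the plan $\pi^U_{it}$ as follows.

- Subject $i$ moves to $y_{t+1}$.
- The other subjects in $U$ move to $y_N$.
- The subjects in $\mathcal I\setminus U$ stay in place.
- Each subject in $[n]$ moves to $y_N$ with probability $\rho$, and otherwise stays.

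The moves from $U$ cost at most $\epsilon$, because $|U|\le n$ and these subjects are closer to $y_N$ than those in $[n]$. The moves from $[n]$ cost $\rho\epsilon$. We choose $\rho\in[0,1]$ so that the total cost is $\epsilon$. Then (8) applies.

For $U\subseteq\mathcal I$, $j\in\mathcal I$ and $r\in\mathcal T$, we define a direction $\mathbf b=\mathbf b^U_{jr}\in\mathbb R^N$ through its partial sums $B_k=b_1+\dots+b_k$. Put $V=\{u\in U:u>j\}$ and $C_k=(k-r)/(r+1)$, and set

$$\begin{aligned}
B_k&=0&&\text{for }k\le j-2,\\
(B_{u-1},B_u)&=(-1,-1)&&\text{for }u\in V,\\
(B_{u-1},B_u)&=(C_u-1,\,C_u)&&\text{for }u\in\mathcal I\setminus V,\ u\ge j,\\
B_k&=\min\{0,C_k\}&&\text{for }k>3n.
\end{aligned}\tag{9}$$

This specifies each $B_k$ exactly once. Note that $\mathbf b^U_{jr}$ depends on $U$ only through the elements larger than $j$.

All $B_k$ lie in $[-2,0]$, so $\|\mathbf b\|_\infty\le2$. Moreover, $B_k\le C_k$ for $k\ge j$. An uncensored subject $u$ has $b_u=1$ if it falls under the third line of (9), and $b_u=0$ otherwise.

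For uncensored $u$ and $k\ge u$, differentiation gives

$$\nabla l_{uk}(\mathbf 0)'\mathbf b=\frac{b_u+B_k}{k+1}-b_u=-\frac r{r+1}b_u-D_{uk},\qquad D_{uk}:=\frac{b_uC_k-B_k}{k+1}.\tag{10}$$

The bounds on $B_k$ show that $D_{uk}\ge0$. Since $B_k=0$ for $k\le n$, we also have $D_{uk}\le\frac1{r+1}+\frac2{n+2}\le\frac12$. Put $\psi(\mathbf b)=-\frac r{N(r+1)}\sum_u\zeta_ub_u$, and define the *slack*

$$M(\pi,\mathbf b):=\psi(\mathbf b)-\mathbf g_\pi'\mathbf b=\frac1N\sum_{u,k}\pi_{uk}D_{uk}\in[0,\tfrac12].\tag{11}$$

This is defined for all our plans and directions, including pairs built from different sets $U$. For a common $U$ and $i\in U$, we claim that

$$M(\pi^U_{it},\mathbf b^U_{jr})=0\qquad\text{if }j\notin U\text{ and }r\le t,\tag{12}$$

$$M(\pi^U_{it},\mathbf b^U_{ir})=0\qquad\text{if }r>t,\tag{13}$$

$$M(\pi^U_{it},\mathbf b^U_{it})\ge N^{-4}.\tag{14}$$

In all three cases, either $j\notin U$ or $j=i$. A subject $u$ that stays in place has either $b_u=B_u=0$, or $b_u=1$ and $B_u=C_u$. Thus $D_{uu}=0$. A subject $u\ne i$ that moves has $b_u=0$ and goes to $y_N$, where $B_N=0$. Thus $D_{uN}=0$. It follows that $M=D_{i,t+1}/N$.

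In case (12), $b_i=0$ and $B_{t+1}=0$. In case (13), $b_i=1$ and $B_{t+1}=C_{t+1}$. In case (14), $b_i=1$ and $B_{t+1}=0$, so $M=1/(N(t+1)(t+2))\ge N^{-4}$. This proves the claim.

Next we bound $J_q$ along these directions. Put $\bar p=\max\{p,2\}$, $\bar q=\min\{q,2\}$ and $\lambda=N^{-19(\bar p-1)}$. Then

$$\lambda^2\le\lambda^{\bar q}=\delta,\qquad\lambda\xi=N^3\delta.$$

Take $\alpha=1/\tau$ in (2). By (6), the norm term satisfies

$$\epsilon\|(\lambda\mathbf b,1/\tau)\|_q\le\frac\epsilon\tau\big(1+N(2\lambda\tau)^{\bar q}\big)^{1/\bar q}\le\frac\epsilon\tau+100N\delta.$$

The second derivative of $l_{uk}$ in direction $\mathbf b$ is a variance of entries of $\mathbf b$, so it is at most $4$. Taylor's theorem, (7) and (10) therefore give

$$J_q(\lambda\mathbf b)\le J_0+\lambda\psi(\mathbf b)+(100N+2)\delta.\tag{15}$$

***Phase 2: one term per cone.*** Suppose $J$ has a formulation of size $S$. We may assume $S\le N^2-2$. Also $S\ge1$, since $J$ is bounded below and unbounded above, and hence not affine.

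Replace each second-order cone of dimension $D>3$ by $D-2$ three-dimensional ones, computing the norm one coordinate at a time. Add a variable $v$ and the constraint $v\ge f_0(\boldsymbol\beta,\mathbf w)$. Let $Q$ be the resulting feasible set. We use the following form of the factorization theorem.

> **Lemma 3 (Gouveia et al., 2013).** Let $Q=\{\mathbf z\in\mathcal L:A_\nu(\mathbf z)\in K_\nu\text{ for all }\nu\}$ be nonempty, and let $F_\nu$ be the smallest face of $K_\nu$ containing $A_\nu(Q)$. If an affine function $f$ is nonnegative on $Q$, then $f=c+\sum_\nu\langle\mathbf a_\nu,A_\nu(\cdot)\rangle$ on $Q$, where $c\ge0$ and each functional $\mathbf a_\nu$ is nonnegative on $F_\nu$.

This form follows directly from conic duality. A relative interior point of $Q$ is mapped into the relative interior of every $F_\nu$, so Slater's condition holds once each $K_\nu$ is replaced by $F_\nu$.

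By (8), the affine function $f_\pi=v-J_0-\mathbf g_\pi'\boldsymbol\beta+\delta$ is nonnegative on $Q$ for each of our plans. By (15) and $100N+4<N^3$, for each direction $\mathbf b$ the set $Q$ contains a point with

$$\boldsymbol\beta=\lambda\mathbf b,\qquad v=J_0+\lambda\psi(\mathbf b)+\lambda\xi-\delta.$$

At that point, $f_\pi=\lambda(M(\pi,\mathbf b)+\xi)$. Lemma 3 thus gives

$$M(\pi,\mathbf b)+\xi=\sum_\nu M_\nu(\pi,\mathbf b),\tag{16}$$

with at most $S+2\le N^2$ nonnegative terms, counting the constant $c$ as one term. Each term is at most $1$, by (11).

For each $\nu$ there are positive semidefinite matrices $\mathbf Z_\nu(\pi)$ and $\mathbf W_\nu(\mathbf b)$, of some order $h_\nu$, such that

$$M_\nu(\pi,\mathbf b)^2\le\operatorname{tr}\big(\mathbf Z_\nu(\pi)\mathbf W_\nu(\mathbf b)\big)\le M_\nu(\pi,\mathbf b).\tag{17}$$

For a semidefinite cone, every face is isomorphic to a semidefinite cone of no larger order, so the right inequality can be made an equality. Every other term is an inner product $\mathbf a'\mathbf z$ in dimension at most three. For these, $\mathbf a\mathbf a'$ and $\mathbf z\mathbf z'$ make the left inequality an equality. Counting dimensions gives

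$$\sum_\nu h_\nu^2\le9S+2\le11S.\tag{18}$$

Given $U$, say that term $\nu$ *covers* $(i,t)\in U\times\mathcal T$ if

$$\operatorname{tr}\big(\mathbf Z_\nu(\pi^U_{it})\mathbf W_\nu(\mathbf b^U_{it})\big)\ge N^{-12}.$$

By (14), (16) and (17), every pair in $U\times\mathcal T$ is covered by some term. In cases (12) and (13), the trace in (17) is at most $\xi$ for every term.

***Phase 3: each term covers few pairs.*** Let $U$ be a uniformly random subset of $\mathcal I$. Fix one term, of order $h$, and drop the index $\nu$. We show that

$$\mathbb E[\text{number of pairs it covers}]\le850\,h^2\log N.\tag{19}$$

*Normalization.* Restrict all matrices to the span of the ranges of the finitely many $\mathbf W(\mathbf b)$. This preserves the traces in (17) and does not increase $h$. If the span is zero, nothing is covered.

Otherwise, let $\bar{\mathbf W}$ maximize the determinant over the convex hull of the $\mathbf W(\mathbf b)$. Replace each $\mathbf W$ by $\bar{\mathbf W}^{-1/2}\mathbf W\bar{\mathbf W}^{-1/2}$ and each $\mathbf Z$ by $\bar{\mathbf W}^{1/2}\mathbf Z\bar{\mathbf W}^{1/2}$, so that the maximizer becomes $\mathbf I$. First-order optimality gives $\operatorname{tr}\mathbf W(\mathbf b)\le h$. Since $\mathbf I$ is a convex combination of the $\mathbf W(\mathbf b)$, (17) gives $\operatorname{tr}\mathbf Z(\pi)\le1$.

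*Potential.* Write $\mathbf Z_{it}=\mathbf Z(\pi^U_{it})$ and $\mathbf W_{jr}=\mathbf W(\mathbf b^U_{jr})$. For $j\in\mathcal I$ and $t\in\mathcal T$, define

$$\mathbf G_{jt}=\sum_{r\in\mathcal T,\ r\le t}\mathbf W_{jr},\qquad
\boldsymbol\Sigma_{jt}=\xi\mathbf I+\sum_{u\in\mathcal I\setminus U,\ u>j}\mathbf G_{ut},\qquad
\boldsymbol\Sigma_t=\xi\mathbf I+\sum_{u\in\mathcal I\setminus U}\mathbf G_{ut}.$$

Let $\phi(\mathbf X)=\log_N\det(\mathbf X/\xi)$ and $\kappa=18h$. If $\mathbf X$ is $\xi\mathbf I$ plus at most $n|\mathcal T|$ of the matrices $\mathbf W_{jr}$, then $\operatorname{tr}\mathbf X\le hN^2$. The arithmetic–geometric mean inequality then gives

$$0\le\phi(\mathbf X)\le h\log_N(N^2/\xi)=\kappa.$$

Define the gains

$$\Delta_{jt}=\phi(\boldsymbol\Sigma_{jt}+\mathbf G_{jt})-\phi(\boldsymbol\Sigma_{jt})\in[0,\kappa],\qquad\Gamma_t=\sum_{i\in U}\Delta_{it}.$$

The gains of the subjects outside $U$ telescope:

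$$\sum_{j\in\mathcal I\setminus U}\Delta_{jt}=\phi(\boldsymbol\Sigma_t)\le\kappa.\tag{20}$$

*Martingale.* Reveal $U$ in decreasing order of index. The gain $\Delta_{jt}$ is determined before we learn whether $j\in U$. Therefore

$$\mathbb E\Big[\prod_{i\in U}\Big(1+\frac{\Delta_{it}}{2\kappa}\Big)\prod_{j\in\mathcal I\setminus U}\Big(1-\frac{\Delta_{jt}}{2\kappa}\Big)\Big]=1.$$

For $x\in[0,1]$, convexity gives $1+x/2\ge(3/2)^x$ and $1-x/2\ge2^{-x}$. Together with (20), this yields $\mathbb E[(3/2)^{\Gamma_t/\kappa}]\le2$. Summing over $t$, applying Jensen's inequality and using $2|\mathcal T|\le N$, we obtain

$$\mathbb E\Big[\max_{t\in\mathcal T}\Gamma_t\Big]\le\frac{\kappa\log N}{\log(3/2)}.\tag{21}$$

*Counting.* Now fix $U$. The matrices $\boldsymbol\Sigma_t$ are nondecreasing in $t$. Grouping $t$ by the value of $\lfloor\phi(\boldsymbol\Sigma_t)\rfloor$ divides $\mathcal T$ into at most $\kappa+1$ intervals.

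Consider one interval, with largest element $t^*$. For $t$ in this interval, the eigenvalues of $\boldsymbol\Sigma_t^{-1}\boldsymbol\Sigma_{t^*}$ are at least $1$, and their product is at most $N$. Hence $\boldsymbol\Sigma_{t^*}\preceq N\boldsymbol\Sigma_t$.

Fix $i\in U$. Starting from $\boldsymbol\Sigma_{it^*}$, add the matrices $\mathbf W_{ir}$ with $r\le t^*$ in decreasing order of $r$. No step decreases $\phi$, and the total increase is $\Delta_{it^*}$. Suppose that $t$ lies in our interval and $(i,t)$ is covered. Just before $\mathbf W_{it}$ is added, the current matrix $\mathbf X$ satisfies

$$\mathbf X\preceq N\boldsymbol\Sigma_t+\sum_{r\in\mathcal T,\ r>t}\mathbf W_{ir}.$$

By (12) and (13), every matrix $\mathbf W$ occurring on the right, including those inside $\boldsymbol\Sigma_t$, has $\operatorname{tr}(\mathbf Z_{it}\mathbf W)\le\xi$. Since $\operatorname{tr}\mathbf Z_{it}\le1$, we get

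$$\operatorname{tr}(\mathbf Z_{it}\mathbf X)\le N\xi(1+n|\mathcal T|)\le N^{-13}.$$

On the other hand, $\operatorname{tr}(\mathbf Z_{it}\mathbf W_{it})\ge N^{-12}$. So $\mathbf X^{-1/2}\mathbf W_{it}\mathbf X^{-1/2}$ has an eigenvalue of at least $N$, and this step increases $\phi$ by at least $1$.

Summing over $i\in U$, at most $\Gamma_{t^*}$ covered pairs have $t$ in this interval. The term therefore covers at most $(\kappa+1)\max_t\Gamma_t$ pairs. Now (21) gives (19), because $19\cdot18/\log(3/2)<850$.

***Completing the proof.*** We have $n\ge N/5$ and $|\mathcal T|\ge N/4-1\ge3N/16$. Every pair in $U\times\mathcal T$ is covered, so (18) and (19) give

$$\frac{3N^2}{160}\le\frac{n|\mathcal T|}2=\mathbb E\,|U\times\mathcal T|\le850\cdot11\,S\log N.$$

Thus $S\ge10^{-6}N^2/\log N$. The statement about $J^\star$ follows from (3).

Finally, let $p=\infty$, $\lambda=N^{-19}$ and $\delta=N^{-38}$. Averaging the inner maxima of (2) over a plan shows that $J_1(\boldsymbol\beta)\ge\epsilon\|\boldsymbol\beta\|_1+\underline J(\boldsymbol\beta)$. Hence $J_1(\boldsymbol\beta)-\epsilon\mathbf 1'\boldsymbol\beta$ satisfies the lower bounds (8).

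On our dataset, each $l_{uk}$ is unchanged when a multiple of $\mathbf 1$ is added to $\boldsymbol\beta$. In particular, $\mathbf g_\pi'\mathbf 1=0$. Moreover, at the nonnegative point $\boldsymbol\beta=\lambda(\mathbf b+2\cdot\mathbf 1)$ we have

$$J_1(\boldsymbol\beta)-\epsilon\mathbf 1'\boldsymbol\beta\le J_0+\lambda\psi(\mathbf b)+2\delta.$$

Subtracting a linear function does not change the size of a formulation. Phase 2, applied to $J(\boldsymbol\beta)-\epsilon\mathbf 1'\boldsymbol\beta$ at these points, again gives (16), and the rest of the proof is unchanged. ∎

### 3.2 Approximation Analysis

Fix $p$ and $\eta>0$. Theorem 2 rules out formulations with error $\delta$ and size $N^{2-\eta}\operatorname{polylog}(1/\delta)$ that work for all $\delta$ and all datasets with $d\le N$. We now show that linear size in $N$ is possible if the size may grow polynomially in $1/\delta$.

We use the standard idea of replacing a convex function by tangent lines. Each tangent separates the subject $i$ from the destination $k$, so all subjects can share one running maximum over $k$. Let $H(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)$, with $H(1)=0$.

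**Theorem 4 (Compact Approximation).** Take any dataset with $y_1>\dots>y_N$, any $\epsilon>0$, any $q\in[1,\infty]$ and any integer $m\ge1$. Put $\theta_j=1-j^2/(2m^2)$ for $0\le j<m$. Let $\tilde J_m(\boldsymbol\beta)$ be the value of

$$\begin{aligned}
\min_{\alpha,\boldsymbol\sigma,\mathbf s,\mathbf v}\quad&\epsilon\|(\boldsymbol\beta,\alpha)\|_q+\frac1N\sum_{i=1}^N\zeta_is_i\\
\text{s.t.}\quad&\text{the constraints (4)},\\
&v_{kj}\ge\theta_j\sigma_k+\alpha y_k&&(k\in[N],\ 0\le j<m),\\
&v_{kj}\ge v_{k+1,j}&&(k\in[N-1],\ 0\le j<m),\\
&s_i\ge v_{ij}-\theta_j\boldsymbol\beta'\mathbf x_i+H(\theta_j)-\alpha y_i&&(i\in[N],\ 0\le j<m).
\end{aligned}\tag{22}$$

This formulation has size $O(mN+d)$, and $J_q-4/m^2\le\tilde J_m\le J_q$ everywhere.

**Proof.** The size bound follows by counting constraints. Since $\theta_j\ge0$, we may give each $\sigma_k$ its smallest feasible value. Put $z_{ik}=\sigma_k-\boldsymbol\beta'\mathbf x_i$. For $k\ge i$, we have $z_{ik}\ge0$ and $l_{ik}(\boldsymbol\beta)=\log(1+e^{z_{ik}})$. After eliminating $\mathbf v$, the smallest feasible $s_i$ is

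$$\max_{k\ge i}\Big[\max_j\big(\theta_jz_{ik}+H(\theta_j)\big)-\alpha(y_i-y_k)\Big].$$

It remains to compare the inner maximum with $l_{ik}$. For $z\ge0$, let $\rho=1/(1+e^z)\in(0,1/2]$. The difference $\log(1+e^z)-\theta z-H(\theta)$ is the Kullback–Leibler divergence between Bernoulli laws with means $\theta$ and $1-\rho$. It therefore lies between zero and the chi-squared divergence

$$\frac{(1-\theta-\rho)^2}{\rho(1-\rho)}.$$

Choose $j<m$ with $j\le m\sqrt{2\rho}\le j+1$. Then $|1-\theta_j-\rho|\le\sqrt{2\rho}/m$, so the difference at $\theta_j$ is at most $4/m^2$. This holds for every $\alpha$, which proves the claim. ∎

By (3), $\tilde J_m+4/m^2$ is still an upper bound on the worst-case risk. Any minimizer of $\tilde J_m$ is within $4/m^2$ of optimal for $J_q$.

## 4 Examples

### 4.1 Banded Constraints

In their experiments, Jin et al. restrict the maximum in (2) to $i\le k<i+\gamma$, with $\gamma=3$. Call the resulting objective $J_q^{(\gamma)}$. On $\mathcal D_{N,\epsilon}$, taking $\alpha=0$ gives

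$$J_q^{(\gamma)}(\mathbf 0)\le\frac1N\sum_i\zeta_i\log(i+\gamma).$$

Meanwhile, $J_q(\mathbf 0)\ge J_0$ by (3) and (8). Using (6) and $\log(1+x)\le\sqrt x$, we obtain

$$J_q(\mathbf 0)-J_q^{(\gamma)}(\mathbf 0)\ge\frac15-\frac1N\sum_{i=1}^N\sqrt{\gamma/i}\ge\frac15-2\sqrt{\gamma/N}.$$

On this dataset, a uniform error of $1/10$ therefore requires $\gamma\ge N/400$, and hence quadratically many constraints. Program (22) attains that error with $m=7$, for every $N$.

### 4.2 The Classical Cox Loss

Suppose the added term $e^{\boldsymbol\beta'\mathbf x}$ is deleted from (1). Then $l_{ik}$ in (2) becomes $z_{ik}$. Since $\theta_0=1$ and $H(1)=0$, program (22) with $m=1$ represents the resulting objective exactly, with size $O(N+d)$.

The added term is thus responsible for the gap between linear and nearly quadratic size. It appears in (10) as the contribution $b_u/(k+1)$, which makes the adversary's preferred destination depend on the subject's own risk score.

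## 5 Conclusion and Further Direction

Over datasets with distinct durations and $d\le N$, the worst-case conic size of the DRL-Cox objective lies between $\Omega(N^2/\log N)$ and $O(N^2)$ for every radius in $(0,1]$. Thus the program of Jin et al. cannot be shortened in general by more than a logarithmic factor. At any fixed accuracy, it can be replaced by a program of linear size.

The lower bound has a limited scope. It uses $d=N$ and a radius comparable to the time scale of the data, and it leaves the case $d\ll N$ open. It measures total cone dimension, so a semidefinite block of order $h$ counts as $h(h+1)/2$. It also does not constrain algorithms that avoid an explicit formulation, such as constraint generation.

Two quantitative questions remain. One is whether the factor $\log N$ can be removed. The other is the best exponent $a$ for which size $O(N\delta^{-a})$ always suffices for error $\delta\le1$ when $d\le N$. For $p\le2$, Theorems 2 and 4 place it between $1/38$ and $1/2$.

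## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- J. Briët, D. Dadush and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Mathematical Programming*, 2015.
- G. Chen, S. Fattahi and S. Shafiee. Oracle-based distributionally robust optimization under optimal transport ambiguity sets. arXiv:2608.03075, 2026.
- D. R. Cox. Regression models and life-tables. *Journal of the Royal Statistical Society, Series B*, 1972.
- *Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence.* arXiv:2612.35578, 2026.
- H. Fawzi and P. A. Parrilo. Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity. arXiv:1311.2571, 2013.
- R. Gao and A. Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. *Mathematics of Operations Research*, 2023.
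- M. X. Goemans. Smallest compact formulation for the permutahedron. *Mathematical Programming*, 2015.
- J. Gouveia, P. A. Parrilo and R. R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 2013.
- C.-H. Hsieh and R. Gan. Certified high-dimensional Wasserstein robust portfolio optimization. arXiv:2608.07032, 2026.
- S. Hu and G. H. Chen. Distributionally robust survival analysis: A novel fairness loss without demographics. *Machine Learning for Health*, 2022.
- Y. Jin, L. Wise and I. Ch. Paschalidis. Distributionally robust learning in survival analysis. *CHIL*, PMLR 287, 2025. arXiv:2506.01348.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.
- S. Kim, S. H. Jo and M. Chae. Distributionally robust survival models under subpopulation shift and outlier contamination. arXiv:2610.02868, 2026.
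- T. Lee and D. O. Theis. Support-based lower bounds for the positive semidefinite rank of a nonnegative matrix. arXiv:1203.3961, 2012.
- P. Mohajerin Esfahani and D. Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric. *Mathematical Programming*, 2018.
- J. Saunderson. Limitations on the expressive power of convex cones without long chains of faces. *SIAM Journal on Optimization*, 2020.
- M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 1991.
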